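# Exact Lotteries for the Two-Body Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Israeli medical graduates are sent to hospitals by a lottery in which couples must stay together. Bronfman showed that a matrix of assignment probabilities with couples need not decompose into valid assignments, that deciding whether it does is NP-hard, and that it can be decomposed approximately. We ask how much randomness the single interns must have for no approximation to be needed.

The answer is a constant. Define the *mobility* of a set of hospitals as $\sum_s p_s(1-p_s)$, where $p_s$ is the probability that single $s$ is sent to the set. Suppose that every set with a fractional expected number of couples has mobility at least a certain absolute constant. We prove that the matrix then has an exact decomposition, which can be found in polynomial time. If the members of a couple may be sent to different hospitals, the mobility that guarantees a decomposition rises to $\Theta(\log m)$ for $m$ hospitals. For groups of size $g\ge2$ the two thresholds are $\Theta(g)$ and $\Theta(g\log m)$. The upper bounds use the strong thin tree theorem from a 2026 preprint of OpenAI.

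## 1 Introduction

Each year the graduates of Israeli medical schools are divided among the country's hospitals for an internship. The mechanism described in Bronfman's thesis [5] first computes the probability with which each intern should reach each hospital. It guarantees every intern at least her expected utility under Random Serial Dictatorship, a requirement known as "Do No Harm". The mechanism must then draw an assignment with these probabilities. When all interns are single, the Birkhoff–von Neumann theorem supplies the lottery. Couples change the picture.

Consider two hospitals with two seats each, and a couple that should go to each with probability $\frac12$. The remaining interns, Noa and Omer, are single, but they always end up together. If both should reach the first hospital with probability $\frac12$, a lottery exists. If their probabilities are $\frac14$ and $\frac34$, none does.

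The thesis responds by changing the singles' probabilities slightly, which may also break the guarantee they were given. We look instead for a condition under which nothing has to change. The singles must make room wherever the couples land, so they need some freedom to move. One might expect the required freedom to grow with the number of couples or hospitals. We show that it does not, provided that couples share a hospital.

### 1.1 Our Results

Capacities are integers, every seat is filled, and probabilities are rational. We write $w(A)$ for the mobility of a set $A$ of hospitals, and $\tau$ for the absolute constant in the strong thin tree theorem [17].

1. If $w(A)\ge128\tau$ for every set $A$ with a fractional expected number of couples, an exact decomposition exists and can be found in polynomial time (Theorem 2). The condition can also be tested in polynomial time.
2. If that expected number has fractional part $\alpha$, then $w(A)\ge2\alpha(1-\alpha)$ is necessary. For every rational $\alpha\in(0,1)$, mobility $\frac14$ can be insufficient (Theorem 1).
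3. Suppose that groups of at most $g\ge2$ interns may be spread over different hospitals. Mobility $O(g\log m)$ across all cuts suffices, and for large $m$ this order is necessary (Theorems 6 and 7). The lower bound holds even for couples that always share a city of at most two hospitals.
4. For groups of one size $g\ge2$ that stay in one hospital, the threshold is $\Theta(g)$ (Theorem 9).

For example, arrange the hospitals along a road, and let each neighboring pair share $512\tau$ singles who go to either one with probability $\frac12$. Then any number of couples, with any probabilities that make the capacities integral, can be served exactly. On a long enough road this fails for couples that may split.

### 1.2 Related Work

The model, its NP-hardness and the plan of placing couples before singles come from [5, 6]. When singles hold at least half of each hospital, that work changes each intern's probabilities by at most $2/\underline q$ in $L_1$, where $\underline q$ is the smallest capacity.

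Budish, Che, Kojima and Milgrom [7] decompose exactly under two laminar families of constraints, which do not capture couples. Nguyen, Peivandi and Vohra [15] allow bundles of size $g$ but exceed capacities by up to $g-1$. Akbarpour and Nikzad [1] satisfy additional constraints approximately. We know of no earlier criterion of our kind that keeps the probabilities, the capacities and the couples all intact.

Thin trees were conjectured by Goddyn [9], in connection with nowhere-zero flows. Asadpour et al. [3] and Anari and Oveis Gharan [2] obtained bounds that grow with the graph, and [17] obtains a constant. Without [17], our existence results hold with $\tau=\operatorname{poly}\log\log m$ by [2], which still separates the two kinds of couples. Our lower bounds do not use thin trees.

We need thinness in graphs that have small cuts, and Appendix A proves the version we use. Haqi and Oveis Gharan [11] study the related problem of thin perfect matchings, with polylogarithmic losses. Contracting a minimal side of a small cut is a standard step in Steiner forest packing; see Lau [12].

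Our rounding steps come from discrepancy theory. The first is in the spirit of Spencer's argument for two permutations [18], and the second adapts Bohus's argument for several permutations [4]. The logarithmic lower bound is a reduction from Newman and Nikolov [14].

## 2 Model and Notation

Let $S$ be the singles, $C$ the couples and $H$ the hospitals, with $m=|H|\ge2$. A *target matrix* $M$ gives each $i\in S\cup C$ a rational probability vector $M_i$ on $H$. We use one row per couple. The capacities
$$q_h=\sum_{s\in S}M_{s,h}+2\sum_{c\in C}M_{c,h}$$
are required to be integers. A *deterministic assignment* sends each single and each couple to one hospital, with exactly $q_h$ interns at $h$. The matrix is *decomposable* if it is a convex combination of deterministic assignments.

For a vector $d$ on $H$, write $d(A)=\sum_{h\in A}d_h$. The expected number of couples in $A$ and the *mobility* of $A$ are
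$$x(A)=\sum_{c\in C}M_c(A),\qquad w(A)=\sum_{s\in S}M_s(A)\bigl(1-M_s(A)\bigr).$$
Give each pair $h\ne h'$ the weight $w_{hh'}=\sum_sM_{s,h}M_{s,h'}$. Then $w(A)$ is the weight of the cut between $A$ and $H\setminus A$. We call this graph the *singles' graph*. A set is *nontrivial* if it is neither empty nor $H$.

In any weighted graph, let $\kappa(h,h')$ be the least weight of a cut separating $h$ from $h'$. For $K>0$, the relation $\kappa(h,h')\ge K$ partitions the vertices into *$K$-classes*. Every set with $w(A)<K$ is a union of $K$-classes.

We use four known facts. A family of sets is *laminar* if any two members are nested or disjoint.

**Fact A** ([7]). Let $y$ be a rational vector, and fix two laminar families of sets of coordinates. Then $y$ is a convex combination of integer vectors in which each coordinate, and each sum over a member of either family, equals its value in $y$ rounded up or down. The combination can be found in polynomial time.

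**Fact B** (strong thin trees [17]). There is an absolute constant $\tau$, which we take to be a positive integer, with the following property. If all nontrivial cuts of a graph with rational weights $w$ have weight at least $\mu>0$, one can find in polynomial time a spanning tree with at most $\tau w(A)/\mu$ edges across each cut $A$.

The source states this for multigraphs with multiplicities written in binary. Clearing denominators gives the form above.

**Fact C** (splitting off [13, 8]). Let $z$ be a vertex of a multigraph in which all degrees are even. The edges at $z$ can be paired, and each pair $zh,zh'$ replaced by an edge $hh'$, without changing $\kappa$ between any two other vertices. This takes polynomial time, even with binary multiplicities.

**Fact D** ([10]). The $K$-classes can be found in polynomial time. The indicator vector of each is an integer combination of indicator vectors of sets with $w(A)<K$.

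Indeed, the classes are the components of a Gomory–Hu tree after its edges of weight below $K$ are deleted. The complement of a class is a disjoint union of sides of deleted edges. Each such side has weight below $K$, and $w(H)=0$. Padberg and Rao [16] use the tree in the same way for odd cuts.

## 3 Exact decomposition

### 3.1 Lower bound

**Theorem 1.**

(a) *If $M$ is decomposable and $x(A)$ has fractional part $\alpha$, then $w(A)\ge2\alpha(1-\alpha)$.*

(b) *For every rational $\alpha\in(0,1)$ there is a non-decomposable matrix on two hospitals $h,h'$ with $x(\{h\})=\alpha$ and $w(\{h\})\ge\frac14$.*

*Proof.* (a) Draw an assignment from a decomposition. Let $Z$ be the number of couples in $A$, and let $\xi_s$ indicate that single $s$ is in $A$. The number of interns in $A$ is fixed, so
$$2\bigl(Z-x(A)\bigr)=-\sum_s\bigl(\xi_s-M_s(A)\bigr).$$
Since $\mathbb E|\xi_s-M_s(A)|=2M_s(A)(1-M_s(A))$, we obtain $\mathbb E|Z-x(A)|\le w(A)$.

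Every integer $j$ satisfies $|j-\alpha|\ge\alpha+(1-2\alpha)j$. Applying this to $j=Z-\lfloor x(A)\rfloor$, whose mean is $\alpha$, gives $\mathbb E|Z-x(A)|\ge2\alpha(1-\alpha)$.

(b) By exchanging the hospitals we may assume $\alpha\le\frac12$. Take two singles and one couple, and send the couple to $h$ with probability $\alpha$.

If $\alpha\le\frac14$, send each single to $h$ with probability $\frac12-\alpha$. Then $w(\{h\})=\frac12-2\alpha^2\ge\frac38$. But $q_h=1$, so the couple never fits there.

If $\alpha>\frac14$, send the singles to $h$ with probabilities $1-\alpha\pm\frac14$. Then $w(\{h\})=2\alpha(1-\alpha)-\frac18\ge\frac14$. Both capacities are $2$, so the singles are always together, although their rows differ. ∎

Part (a) shows that mobility is needed at the sets where $x(A)$ is fractional. Part (b) shows that a sufficient amount cannot tend to zero as $x(A)$ approaches an integer.

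### 3.2 An algorithm for the upper bound

The algorithm has three stages. It first lists the hospitals in an order adapted to the singles' graph. It then places the couples so that each prefix of the list receives its expected number of couples, rounded up or down. Finally, it moves the singles along a flow that cancels the resulting imbalance. These moves have mean zero, so the singles keep their probabilities.

**Algorithm 1** (exact decomposition)

1. Compute the order of Lemma 3 for the singles' graph, with $K=128\tau$.
2. Apply Fact A to the couples' rows of $M$. The first family consists of the rows, and the second of the sets $C\times J$, where $J$ is a prefix of the order. Denote the result by $\{(\lambda^k,R^k)\}_k$.
3. For each $k$, put $d^k_h=2\sum_c(R^k_{c,h}-M_{c,h})$. Find a flow $f^k$ with net outflow $d^k_h$ at each $h$ and with $|f^k_{hh'}|\le w_{hh'}/2$.
4. Form the singles' matrix $N^k$ by equation (1) below.
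5. Decompose $N^k$ by Fact A, using its rows and columns. Combine each resulting assignment with $R^k$, multiplying the weights.

**Theorem 2.** *Suppose that $w(A)\ge128\tau$ for every $A\subseteq H$ with $x(A)\notin\mathbb Z$. Then Algorithm 1 outputs a decomposition of $M$ in polynomial time.*

The first lemma passes from the prefixes of one list to all sets of hospitals. It is proved in Appendix A.

**Lemma 3.** *Given a graph on $H$ with rational weights $w$ and a rational $K>0$, one can find in polynomial time a linear order of $H$, divided into consecutive blocks, with the following properties.*

(a) *Every block is a union of $K$-classes.*

(b) *If $d\in\mathbb R^H$ sums to zero on every block and $|d(J)|\le\beta$ for every prefix $J$, then*
$$|d(A)|\le\frac{32\tau\beta}{K}\,w(A)\qquad\text{for all }A\subseteq H.$$

**Lemma 4.** *Suppose that the couples are placed by a finite lottery that gives each couple its target distribution. Let $d_h$ be the number of their members placed at $h$, minus its expectation. If every outcome satisfies $|d(A)|\le w(A)/2$ for all $A\subseteq H$, then the lottery extends to a decomposition.*

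*Proof.* Let outcome $k$ have probability $\lambda^k$ and deviation $d^k$, so that $\sum_k\lambda^kd^k=0$. By the max-flow min-cut theorem there is a flow $f^k$ with
$$f^k_{hh'}=-f^k_{h'h},\qquad |f^k_{hh'}|\le w_{hh'}/2,\qquad \sum_{h'}f^k_{hh'}=d^k_h.$$
The average $\bar f=\sum_k\lambda^kf^k$ has zero net outflow everywhere, and $|\bar f_{hh'}|\le w_{hh'}/2$. Define
$$\phi^k_{hh'}=\frac{f^k_{hh'}-\bar f_{hh'}}{w_{hh'}},\qquad N^k_{s,h}=M_{s,h}\Bigl(1-\sum_{h'}M_{s,h'}\,\phi^k_{hh'}\Bigr),\tag{1}$$
where $\phi^k_{hh'}=0$ if $h=h'$ or $w_{hh'}=0$. The matrix $N^k$ has four properties.

- Its entries are nonnegative, because $|\phi^k_{hh'}|\le1$.
- Its rows sum to $1$, because $\phi^k$ is antisymmetric.
- Its column $h$ sums to $\sum_sM_{s,h}-\sum_{h'}w_{hh'}\phi^k_{hh'}=\sum_sM_{s,h}-d^k_h$. This is $q_h$ minus the number of seats that the couples take at $h$ in outcome $k$.
- Its average is $\sum_k\lambda^kN^k_{s,h}=M_{s,h}$, because $\sum_k\lambda^k\phi^k=0$.

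All row and column sums are integers. By Fact A, $N^k$ is therefore a convex combination of assignments of the singles that fill exactly the remaining seats. The last property shows that each single receives her row of $M$. ∎

The proof sees the couples only through $d$, so it applies to groups of any kind.

**Lemma 5.** *The hypothesis of Theorem 2 can be tested in polynomial time. When its steps are feasible, Algorithm 1 runs in polynomial time.*

*Proof.* Let $K=128\tau$. By Fact D, the hypothesis implies that $x$ is integral on every $K$-class. The converse holds because every set with $w(A)<K$ is a union of $K$-classes. So it suffices to check the classes.

Step 1 is polynomial by Lemma 3. Step 2 produces polynomially many outcomes, and each needs one flow computation and one further use of Fact A. ∎

*Proof of Theorem 2.* By the preceding proof and Lemma 3(a), $x$ is integral on every block. Each $R^k$ sends every couple to one hospital, and $\sum_k\lambda^kR^k$ equals the couples' part of $M$.

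The number of couples that $R^k$ places in a prefix $J$ is $\lfloor x(J)\rfloor$ or $\lceil x(J)\rceil$. Hence $|d^k(J)|\le2$, and $d^k(J)=0$ when $J$ is a union of blocks. It follows that $d^k$ sums to zero on each block.

Lemma 3(b), with $\beta=2$ and $K=128\tau$, gives $|d^k(A)|\le w(A)/2$ for all $A$. Steps 3–5 are then the construction of Lemma 4, and Lemma 5 bounds the running time. ∎

Suppose that the expected number of couples at every hospital is a multiple of $\frac12$. Then Theorems 1 and 2 concern the same quantity, the least mobility of a set with $x(A)\notin\mathbb Z$. The matrix is decomposable if this quantity is at least $128\tau$, and is not if it is below $\frac12$.

## 4 Couples in different hospitals

The thesis asks about couples that may work at different hospitals in one city. For exact lotteries, this relaxation changes the threshold.

We treat groups of at most $g$ interns. A *placement* of a group specifies a hospital for each member, and the target gives each group a rational lottery over placements. The expected number of interns at each hospital is again its integer capacity. A decomposition must fill these capacities in every outcome, and must give each single and each group its target lottery. Mobility is still computed from the singles alone.

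A group *straddles* $A$ if two of its placements of positive probability put different numbers of members in $A$.

### 4.1 Lower bound

Newman and Nikolov [14, Theorem 1] construct, for every $k\ge1$, three permutations of $\{1,\dots,3^k\}$ with the following property. For every choice of signs $\chi_i\in\{-1,1\}$, some prefix of one of the permutations has $|\sum_i\chi_i|\ge k/3+1$.

**Theorem 6.** *Let $\ell,t\ge1$ and $m\ge3^{6t+7}$ be integers. There is a non-decomposable target with $m$ hospitals and groups of size $2\ell$, in which $w(A)\ge\ell t/4$ for every nontrivial $A$.*

*Proof.* Take the three permutations for $k=6t+6$, and let $n=3^k$. For each $i\le n$ create hospitals $a_i,a'_i,a''_i$. Arrange the hospitals on a line: first the $a_i$ in the order of the first permutation, then the $a'_i$ in the order of the second, then the $a''_i$ in the order of the third. Append $m-3n$ further hospitals.

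Group $i$ has two placements, each of probability $\frac12$. Either all its members go to $a_i$, or a fixed half goes to $a'_i$ and the other half to $a''_i$.

Between each two consecutive hospitals put $\ell t$ or $\ell t+1$ singles, each going to either hospital with probability $\frac12$. Choose these numbers from left to right so that every hospital except the last has an integer expected load. The last then has one too, since the total number of interns is an integer. Every nontrivial set separates two consecutive hospitals, so its mobility is at least $\ell t/4$.

Suppose that some assignment fills the capacities and uses only options of positive probability. Put $\chi_i=1$ if group $i$ is at $a_i$, and $\chi_i=-1$ otherwise. The groups' deviations from their expected loads are
$$d_{a_i}=\ell\chi_i,\qquad d_{a'_i}=d_{a''_i}=-\ell\chi_i/2.$$
On a prefix $J$ of the line, only the singles at the boundary of $J$ can offset this deviation. Thus $|d(J)|\le(\ell t+1)/2$. On every interval of the line, the deviation therefore has absolute value at most $\ell t+1\le\ell(t+1)$.

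Each prefix of each permutation corresponds to such an interval, and so satisfies $|\sum\chi_i|\le2t+2$. This contradicts $k/3+1=2t+3$. ∎

For $\ell=1$, regard $\{a_i\}$ and $\{a'_i,a''_i\}$ as cities. The couples then always share a city of at most two hospitals, and mobility $\Omega(\log m)$ still fails. Taking $\ell=\lfloor g/2\rfloor$ gives $\Omega(g\log m)$ for all $g\ge2$ and $m\ge3^{13}$.

### 4.2 Upper bound

**Theorem 7.** *Suppose that every group has at most $g$ members, and that $w(A)\ge256\tau g\log_2(2m)$ for every set $A$ straddled by some group. Then the target is decomposable.*

**Lemma 8.** *For any order of $H$ there is a finite lottery that gives each group its target distribution and always satisfies $|d(J)|\le4g\lfloor\log_2(2m)\rfloor$ on every prefix $J$.*

*Proof.* Use a variable $y_{c,\pi}\in[0,1]$ for each group $c$ and each placement $\pi$ of positive probability. Initially it equals that probability. Each group's variables must sum to $1$.

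A *move* freezes the integral variables, imposes some extra linear equations satisfied by the current point, and passes to a random vertex of the resulting polytope. We choose the distribution of the vertex so that its mean is the current point. Moves therefore preserve expectations.

Suppose that a move uses $e$ extra equations and reaches a vertex with $n'$ fractional variables. These variables are uniquely determined by the equations containing them. A group with a fractional variable has at least two, so $n'\le n'/2+e$. Hence
$$n'\le2e.\tag{2}$$

The first move preserves the load of each hospital. It causes no deviation and leaves at most $2m$ fractional variables.

For each later move, let $n>0$ be the number of fractional variables. For every such variable $y_{c,\pi}$ and every member of $c$, put a token of value $y_{c,\pi}$ at the hospital that $\pi$ gives that member. List these at most $gn$ tokens in hospital order. Divide the list into consecutive batches of $4g$, possibly with a shorter remainder, and require each full batch to keep its total value. This uses at most $n/4$ equations, so by (2) the number of fractional variables at least halves.

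The tokens in a prefix $J$ consist of full batches and fewer than $4g$ further tokens. The move thus changes the load of $J$ by at most $4g$. After $\lfloor\log_2(2m)\rfloor$ such moves fewer than two fractional variables remain, and hence none. ∎

*Proof of Theorem 7.* Put $\beta=4g\lfloor\log_2(2m)\rfloor$ and $K=64\tau\beta$. Apply Lemma 8 to the order from Lemma 3.

No group straddles a set with $w(A)<K$, so $d(A)=0$ for every such set in every outcome. By Fact D and Lemma 3(a), $d$ sums to zero on each block. Lemma 3(b) gives $|d(A)|\le w(A)/2$ for all $A$, and Lemma 4 completes the decomposition. ∎

## 5 Extensions

### 5.1 Groups larger than two

We return to groups that stay in one hospital. Let $\Gamma$ be the set of group sizes, and let $x_g(A)$ be the expected number of groups of size $g$ in $A$.

**Theorem 9.** *The target is decomposable if $w(A)\ge64\tau\sum_{g\in\Gamma}g$ whenever some $x_g(A)$ is fractional. For $\Gamma=\{g\}$ with $g\ge2$, mobility $(2g-3)/4$ on every nontrivial set does not suffice.*

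*Proof.* Put $\beta=\sum_{g\in\Gamma}g$ and use Lemma 3 with $K=64\tau\beta$. By Fact D, each $x_g$ is integral on every block. Round each size separately, as in Step 2 of Algorithm 1. The total deviation vanishes on blocks and has absolute value at most $\beta$ on prefixes, so Lemmas 3 and 4 apply.

For the second statement, take two hospitals. Send one group to the first with probability $1/(2g)$, and send each of $2g-3$ singles there with probability $\frac12$. The mobility is $(2g-3)/4$. The first hospital has capacity $g-1$, so the group cannot be placed there. ∎

### 5.2 Using the criterion in a mechanism

Each $w(A)$ is a concave function of $M$. For fixed capacities, the requirement that $w(A)\ge128\tau$ for all nontrivial $A$ is therefore convex, and a minimum cut computation finds a violated constraint. A designer can add it to the program that chooses the probabilities. Any rational feasible solution is then implemented exactly, so Do No Harm holds for the lottery that is actually drawn. The added constraints may, of course, make the program infeasible.

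### 5.3 Nowhere-zero 3-flows

Singles and couples carry one and two units, which are the values of a nowhere-zero 3-flow. Theorem 2 lets us prescribe the value of every edge.

**Theorem 10.** *Let $G$ be a loopless multigraph whose edges are partitioned into $E_1$ and $E_2$, with all degrees in $E_1$ even. Suppose that every cut with an odd number of edges of $E_2$ has at least $512\tau$ edges of $E_1$. Then $G$ has an orientation in which the values $1$ on $E_1$ and $2$ on $E_2$ form a circulation.*

*Proof.* Let the vertices be hospitals, the edges of $E_1$ singles, and the edges of $E_2$ couples. Send each edge to each of its ends with probability $\frac12$. The capacity of a vertex is half the total value of its edges, which is an integer.

Here $w(A)$ is a quarter of the number of $E_1$-edges in the cut. Also, $x(A)$ is fractional exactly when the cut has an odd number of $E_2$-edges. Theorem 2 therefore applies. Take any assignment in the decomposition and orient each edge toward its assigned end. At every vertex, exactly half of the total value enters. ∎

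This implies Thomassen's theorem [19] that sufficiently edge-connected graphs have nowhere-zero 3-flows, with a worse constant. By the Nash-Williams–Tutte theorem, such a graph has $512\tau+1$ edge-disjoint spanning trees. Inside one of them, choose a set $E_2$ with the same odd-degree vertices as $G$, and let $E_1$ consist of all other edges. Any proof of Theorem 2, with any constant, thus also proves Thomassen's theorem.

## 6 Conclusion

Couples that share a hospital can be served exactly once the singles have constant mobility across the relevant cuts, whatever the size of the market. Couples that may split require logarithmic mobility in the worst case. We have no numerical value for $\tau$, and we do not claim that the Israeli match, whose smallest hospital has four seats, meets our condition.

### 6.1 Open questions

1. What is the best constant in Theorem 2? Can a constant be obtained without thin trees?
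2. For groups that stay together and have mixed sizes up to $g$, Theorem 9 gives $O(g^2)$. Does $O(g)$ suffice?
3. For couples that may split, is deciding decomposability NP-hard at every fixed level of mobility?

## Appendix A: Ordering the hospitals

For a weighted graph on $V$ and sets $Y\subseteq X\subseteq V$, let $w_X(Y)$ be the weight between $Y$ and $X\setminus Y$. The next lemma removes some well-connected pieces and shows that their internal cuts can be paid for separately from the rest of the graph.

**Lemma 11.** *Given a nonempty graph with rational weights and a rational $\theta>0$, one can find in polynomial time a nonempty set $X\subseteq V$, a vertex $r\in X$ and a partition $\mathcal P$ of $X$ such that:*

(i) *$w(P)<4\theta$ for every $P\in\mathcal P$;*

(ii) *$w_P(Y)\ge\theta/2$ whenever $P\in\mathcal P$ and $\emptyset\ne Y\subsetneq P$;*

(iii) *for every $A\subseteq V\setminus\{r\}$,*
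$$w(A)\ge w(A\setminus X)+\frac12\sum_{P\in\mathcal P}w_P(A\cap P).$$

*Proof.* Choose an inclusion-minimal nonempty set $X$ with $w(X)<\theta$. One exists because $w(V)=0$. Fix $r\in X$. For $h\in X$, let $b_h$ be the weight between $h$ and $V\setminus X$, so that $b(X)=w(X)<\theta$.

For $Y\subseteq X\setminus\{r\}$, minimality gives $w(X\setminus Y)\ge w(X)$. Since $w(X\setminus Y)=w_X(Y)+b(X)-b(Y)$, this says that $w_X(Y)\ge b(Y)$.

*Reducing the weights.* Start with $u=w$ on the edges inside $X$. Lower each $u_e$ in turn as far as possible, subject to $u_e\ge w_e/2$ and
$$u_X(Y)\ge b(Y)\qquad\text{for all }Y\subseteq X\setminus\{r\}.\tag{3}$$
Call $Y$ *tight* if equality holds in (3) at the end. The empty set is tight. The function $u_X-b$ is nonnegative and submodular on these sets, so tight sets are closed under union and intersection. Every edge with $u_e>w_e/2$ crosses a tight set, and every tight set satisfies $w_X(Y)\le2b(Y)$.

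*Forming the pieces.* Partition $X$ into *atoms*, putting two vertices together when they belong to exactly the same tight sets. An edge inside an atom crosses no tight set, so it has $u_e=w_e/2$.

The atom of $r$ is $X\setminus Y^*$, where $Y^*$ is the largest tight set. Its cut has weight
$$w_X(Y^*)+b(X)-b(Y^*)\le b(X)+b(Y^*)<2\theta.$$
Let $h$ lie in any other atom. Let $Y^+$ be the smallest tight set containing $h$, and let $Y^-$ be the union of the tight subsets of $Y^+$ that omit $h$. The atom of $h$ is $Y^+\setminus Y^-$. Its cut has weight at most
$$w_X(Y^+)+w_X(Y^-)+b(Y^+)-b(Y^-)\le3b(Y^+)+b(Y^-)<4\theta.$$

Now refine the atoms. Whenever a piece $P$ has a partition into nonempty sets $P_1,P_2$ with $w_P(P_1)<\theta/2$, replace it by these two sets. Minimality of $X$ gives $w(P_2)\ge\theta$, so
$$w(P_1)=w(P)+2w_P(P_1)-w(P_2)<w(P).$$
The same holds for $P_2$. The final partition $\mathcal P$ therefore satisfies (i) and (ii).

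*The cut inequality.* Let $A\subseteq V\setminus\{r\}$ and $Y=A\cap X$. Since $w\ge u$ inside $X$, and $w-u=w/2$ inside every piece, (3) gives
$$w_X(Y)\ge b(Y)+\frac12\sum_{P\in\mathcal P}w_P(A\cap P).$$
The edges leaving $A\setminus X$ that end in $Y$ have total weight at most $b(Y)$. The others also leave $A$, and none of them lies inside $X$. Hence $w(A)\ge w(A\setminus X)-b(Y)+w_X(Y)$, which proves (iii).

Finding $X$, lowering an edge, finding $Y^+$ and splitting a piece each take polynomially many minimum cut computations. ∎

*Proof of Lemma 3.* Scale $w$ and $K$ by a common factor so that all weights are even integers. This affects neither (a) nor (b). We use induction on the number of vertices, over multigraphs on a vertex set $V$ with all degrees even.

Apply Lemma 11 with $\theta=K/4$. For each piece $P$, apply Fact B to the induced graph with $\mu=K/8$, and list $P$ in depth-first order of the resulting tree. These lists are the first blocks.

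If $X\ne V$, contract $X$ to a vertex and split it off by Fact C, discarding loops. This gives a multigraph $w'$ on $V\setminus X$ with even degrees. Splitting off does not increase any cut, so $w'(B)\le w(B)$ for $B\subseteq V\setminus X$. Append the blocks obtained by induction from $w'$. There are at most $m$ stages and the total weight never increases, so the running time is polynomial.

(a) Every piece has $w(P)<K$, so it is a union of $K$-classes. Contraction does not decrease $\kappa$ between vertices outside $X$, and splitting off preserves it. Each remaining $K$-class therefore lies within a $K$-class of $w'$, and by induction within one block.

(b) Put $\gamma=32\tau\beta/K$. Since $d(V)=0$, we may replace $A$ by its complement and assume $r\notin A$.

Let a piece $P$ be listed as $p_1,\dots,p_n$, and put $D_j=d_{p_1}+\dots+d_{p_j}$. Every block sums to zero, so $|D_j|\le\beta$ and $D_n=0$. Summation by parts gives
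$$d(A\cap P)=\sum_{j<n}D_j\bigl(\mathbf 1_A(p_j)-\mathbf 1_A(p_{j+1})\bigr).$$
A depth-first walk traverses each tree edge twice. The list thus changes sides of $A$ at most twice per tree edge in the cut, and Fact B yields
$$|d(A\cap P)|\le\beta\cdot2\cdot\frac{8\tau}{K}\,w_P(A\cap P)=\frac\gamma2\,w_P(A\cap P).$$

Since $d(X)=0$, the restriction of $d$ to $V\setminus X$ satisfies the hypotheses of (b) for the remaining order. By induction,
$$|d(A\setminus X)|\le\gamma\,w'(A\setminus X)\le\gamma\,w(A\setminus X).$$
Adding these bounds and using Lemma 11(iii) gives $|d(A)|\le\gamma\,w(A)$. ∎
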